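\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\QED}{Q.E.D.\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf The least numbers of inputs and outputs for arbitrary matrix coefficient assignment by static output feedback in systems with large blocks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Arbitrary matrix coefficient assignment by static output feedback is studied for linear systems with $n$ state blocks, $m$ input blocks and $k$ output blocks of size $s$. Zaitsev and Kim gave a sufficient rank condition for block Frobenius systems in which the first $p-1$ block rows of the input matrix and the last $n-p$ block columns of the output matrix vanish. Their condition requires $mk\ge n$. It is proved here that an assignable system of this form exists for some $s$ if and only if $mp\ge n$ and $k(n-p+1)\ge n$. It then exists for every $s$ above an explicit threshold, which is at most exponential in $n$. In particular, for every $n$ and all large $s$ there are assignable systems with two input blocks and two output blocks. For assignable systems of arbitrary form, it is proved that the ranks of the input and output matrices, divided by $s$, lie in an explicit convex polygonal region with $n$ vertices. This lower bound is sharp: for fixed $n$, the ranks corresponding to any point of the region can be achieved with an excess of $O(\sqrt s)$. The systems constructed have integer coefficients, and all results hold over both the real and the complex field.
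\end{abstract}

\section{Introduction}\label{sec-intro}

We study the input-output control system
\begin{equation}\label{sys}
\dot x=Fx+Gu,\qquad y=Hx,\qquad x\in\K^{ns},\quad u\in\K^{ms},\quad y\in\K^{ks}.
\end{equation}
The field $\K$ is $\mathbb R$ or $\mathbb C$, and $F$, $G$, $H$ are partitioned into $s\times s$ blocks. We write $M_{a,b}$ for the space of $a\times b$ matrices over $\K$, and $M_a:=M_{a,a}$. Under linear static output feedback (LSOF) $u=Qy$, $Q\in M_{ms,ks}$, the state matrix becomes $F+GQH$. A matrix polynomial
\begin{equation}\label{Psi}
\Psi(\lambda)=\lambda^nI+\Gamma_1\lambda^{n-1}+\ldots+\Gamma_n,\qquad \Gamma_i\in M_s,
\end{equation}
is called the characteristic matrix polynomial (CMP) of the lower block Frobenius matrix
\begin{equation}\label{Phi}
\Phi=\begin{bmatrix}
0&I&\ldots&0\\
\vdots&\vdots&\ddots&\vdots\\
0&0&\ldots&I\\
-\Gamma_n&-\Gamma_{n-1}&\ldots&-\Gamma_1
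\end{bmatrix}.
\end{equation}

\begin{definition}[{see \cite[Definition 2]{ZK25}}]\label{def-amca}\rm
The problem of \emph{arbitrary matrix coefficient assignment (AMCA) for CMP by LSOF} is resolvable for system \eqref{sys} if every matrix \eqref{Phi} is similar to $F+GQH$ for some $Q\in M_{ms,ks}$. For brevity, such a system is called \emph{assignable}.
\end{definition}

Let $G_1,\ldots,G_n$ be the block rows of $G$, and $H_1,\ldots,H_n$ the block columns of $H$. We say that system \eqref{sys} has the \emph{special form with index} $p\in\{1,\ldots,n\}$ if $F$ is a lower block Frobenius matrix and
\[
G_l=0\ \text{ for } l<p,\qquad H_i=0\ \text{ for } i>p.
\]
Let ${\rm SP}_s$ denote the sum of the diagonal $s\times s$ blocks of a matrix. Let $\Theta\in M_{ns^2,mks^2}$ be the matrix of the linear map
\begin{equation}\label{Theta}
Q\mapsto(T_1,\ldots,T_n),\qquad T_i={\rm SP}_s(F^{i-1}GQH).
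\end{equation}
Zaitsev and Kim proved the following theorem.

\begin{theorem}[{see \cite[Theorem 3]{ZK25}}]\label{th-ZK}
A system of the special form is assignable if $\rank\Theta=ns^2$.
\end{theorem}

This condition can hold only if $mk\ge n$. For $s=1$, the inequality $mk\ge n$ is forced by counting parameters. It is also forced, for every $s$, when a closed-loop equation of order $n$ must have exactly the prescribed matrix coefficients \cite{ZK21}. Definition~\ref{def-amca} asks only for similarity, and in this setting the necessity of the rank condition was left open in \cite[Remark 10]{ZK25}. Other differences between the cases $s=1$ and $s>1$ are studied in \cite{Z24}. For state feedback the problem has recently been solved: the criterion is $\rank[G,FG,\ldots,F^{n-1}G]=ns$ \cite{Z26}.

The aim of this work is to determine how few inputs and outputs an assignable system can have when the blocks are large. For the special form, the inequality $mk\ge n$ is replaced by the exact conditions $mp\ge n$ and $k(n-p+1)\ge n$ (Theorem~\ref{th-special}). They allow $m=k=2$ for every $n$; our construction achieves this for all $s\ge(n+1)^32^{n-2}$. For systems of arbitrary form, we prove $n+1$ linear inequalities for $\rank G$ and $\rank H$, and show that they describe the possible ranks up to $O(\sqrt s)$ for fixed $n$ (Theorem~\ref{th-region}). These theorems concern the existence of assignable systems. They do not give a test for a particular system.

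\begin{remark}\rm
Our lower bound has a predecessor in graph theory. Fox, Huang and Sudakov \cite[Theorem 1.2]{FHS} found a sharp lower bound for the number of vertices of a graph that is a union of $n$ edge-disjoint induced matchings of size $s$. Their proof counts incidences at the vertices, and Kneser graphs are extremal. Lemma~\ref{lem-subspaces} below extends the bipartite case of their bound to arbitrary subspaces and bilinear forms, where there are no vertices to count. The exterior powers in Lemma~\ref{lem-ext} play the role of Kneser graphs. In control theory, skew symmetry was used by Hillar and Sottile \cite{HS} to place pairs of poles by static output feedback.
\end{remark}

\begin{remark}\rm
To reach every Jordan structure, we prove a normal form for matrix polynomials (Lemma~\ref{lem-normal}). Its proof uses Rosenbrock's theorem \cite{Ros} and the interlacing construction of Marques de S\'a and Thompson \cite{Sa,Th}. General completion and realization theorems of a related kind are given in \cite{Zab,DDV}.
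\end{remark}

\section{Notations, definitions, and auxiliary statements}\label{sec-aux}

The number $n\in\mathbb N$ is fixed. For $p\in\{1,\ldots,n\}$, put
\[
q:=n-p+1,\qquad \sigma_p:=\binom{n-1}{p-1}=\sigma_q.
\]
Let $\mathcal P_j$ be the space of scalar polynomials over $\K$ of degree less than $j$. Let $J\in M_n$ have ones on the superdiagonal and zeros elsewhere. A square polynomial matrix of any size is called \emph{$n$-monic} if it equals $\lambda^nI$ plus terms of lower degree. Polynomial matrices are \emph{equivalent} if they differ by unimodular left and right factors. The matrices $\lambda I-\Phi$ and $\Psi(\lambda)$ have the same nonconstant invariant factors. Hence a matrix $Z\in M_{ns}$ is similar to $\Phi$ iff $\lambda I-Z$ and $\Psi(\lambda)$ have the same nonconstant invariant factors.

Suppose that $F$ is a lower block Frobenius matrix with the last block row $[-A_n,\ldots,-A_1]$. Put $A_0:=I$ and
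\begin{equation}\label{ABC}
A(\lambda):=\sum_{j=0}^nA_j\lambda^{n-j},\qquad
B(\lambda):=\sum_{l=1}^n\sum_{j=0}^{n-l}A_jG_l\lambda^{n-l-j},\qquad
C(\lambda):=\sum_{i=1}^nH_i\lambda^{i-1}.
\end{equation}
For the special form, $\deg B\le q-1$ and $\deg C\le p-1$. The next lemma permits one more nonzero block column in $H$.

\begin{lemma}\label{lem-elim}
Let $F$ be a lower block Frobenius matrix, $G_l=0$ for $l<p$, and $H_i=0$ for $i>p+1$. Put $N:=H_{p+1}G_p$, where $H_{n+1}:=0$. If $I+QN$ is invertible, then the matrices
\[
\lambda I-F-GQH\qquad\text{and}\qquad A(\lambda)-B(\lambda)(I+QN)^{-1}QC(\lambda)
\]
have the same nonconstant invariant factors.
\end{lemma}

\emph{Proof.}
Consider the equations $\lambda z=Fz+Gu$, $u=QHz$ in the unknowns $z={\rm col}(z_1,\ldots,z_n)$ and $u$. Eliminating an unknown with a constant invertible coefficient does not change the nonconstant invariant factors of the coefficient matrix. Eliminating $u$ gives $\lambda I-F-GQH$. Alternatively, the first $n-1$ block equations eliminate
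\[
z_i=\lambda^{i-1}z_1-\sum_{l<i}\lambda^{i-1-l}G_lu,\qquad i=\overline{2,n}.
\]
The remaining equations become $A(\lambda)z_1=B(\lambda)u$ and $(I+QN)u=QC(\lambda)z_1$. Now eliminate $u$. \QED

\begin{definition}\rm
A pair $(B,C)$ of polynomial matrices of sizes $s\times\mu$ and $\kappa\times s$ is \emph{complete} if every $n$-monic matrix of size $s$ is equivalent to an $n$-monic matrix of the form $\lambda^nI-B(\lambda)XC(\lambda)$ with $X\in M_{\mu,\kappa}$.
\end{definition}

Completeness is preserved when zero columns are appended to $B$ or zero rows to $C$. It is also preserved when $(B,C)$ is replaced by $(C^T,B^T)$.

\begin{lemma}\label{lem-real}
Let $(B,C)$ be a complete pair with $\deg B\le n-p$, $\deg C\le\min\{p,n-1\}$, $\mu\le ms$ and $\kappa\le ks$. Then there is an assignable system \eqref{sys} with $F=J\otimes I_s$, $\rank G\le\mu$ and $\rank H\le\kappa$. If $\deg C\le p-1$, this system has the special form with index $p$. If $B$ and $C$ have integer coefficients, so do $G$ and $H$.
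\end{lemma}

\emph{Proof.}
Append zeros so that $B$ has $ms$ columns and $C$ has $ks$ rows. Let $G_l$ be the coefficient of $\lambda^{n-l}$ in $B$, and $H_i$ the coefficient of $\lambda^{i-1}$ in $C$. Then \eqref{ABC} holds with $A=\lambda^nI$.

Given $\Psi$, choose $X$ so that $\lambda^nI-BXC$ is $n$-monic and equivalent to $\Psi$. The coefficient $G_pXH_{p+1}$ of $\lambda^n$ in $BXC$ is zero, so $(XN)^2=0$. Put $Q:=(I-XN)^{-1}X$. Then $I+QN=(I-XN)^{-1}$ and $(I+QN)^{-1}Q=X$. By Lemma~\ref{lem-elim}, $F+GQH$ is similar to $\Phi$. \QED

We use Rosenbrock's theorem in its polynomial form.

\begin{lemma}[{see \cite[Ch. 5, Sect. 4]{Ros}, \cite[Sect. 7.2]{Kai}}]\label{lem-Ros}
Let $D$ be a nonsingular polynomial $r\times r$ matrix, and let $g(j)$ be the sum of the $j$ largest degrees of its invariant factors. Let $\nu_1\ge\ldots\ge\nu_r$ be positive integers such that $\nu_1+\ldots+\nu_j\le g(j)$ for all $j$, with equality for $j=r$. Then $D$ is equivalent to $\diag(\lambda^{\nu_1},\ldots,\lambda^{\nu_r})+E(\lambda)$, where the $i$th row of $E$ has degree less than $\nu_i$.
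\end{lemma}

\begin{lemma}\label{lem-bal}
Let $D$ be a polynomial $r\times r$ matrix with $\deg\det D=nr+\sigma e$, where $1\le\sigma\le r$ and $e\ge0$ are integers. Suppose that $D$ has a nonzero minor of order $r-\sigma$ and degree at most $n(r-\sigma)$ (a void condition if $\sigma=r$). Then the conclusion of Lemma~\ref{lem-Ros} holds with $\nu_1=\ldots=\nu_\sigma=n+e$ and $\nu_{\sigma+1}=\ldots=\nu_r=n$.
\end{lemma}

\emph{Proof.}
The product of the first $r-\sigma$ invariant factors divides the given minor, so $g(\sigma)\ge\sigma(n+e)$. Thus the inequalities of Lemma~\ref{lem-Ros} hold for $j=0,\sigma,r$. Between these points $\nu_1+\ldots+\nu_j$ is linear in $j$, while $g$ is concave. \QED

The last auxiliary statement is a case of the interlacing theorem \cite{Sa,Th}. We include its proof.

\begin{lemma}\label{lem-arrow}
Let $a_1\mid\delta_1\mid a_2\mid\ldots\mid\delta_\ell\mid a_{\ell+1}$ be nonzero polynomials, and put $b_i:=a_1\cdots a_i/(\delta_1\cdots\delta_{i-1})$. Then $\diag(a_1,\ldots,a_{\ell+1})$ is equivalent to
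\[
\begin{bmatrix}
\delta_1&&&b_1\\
&\ddots&&\vdots\\
&&\delta_\ell&b_\ell\\
0&\ldots&0&b_{\ell+1}
\end{bmatrix}.
\]
\end{lemma}

\emph{Proof.}
The $b_i$ are polynomials, $b_i\mid b_{i+1}$, and the two determinants are equal. Let $j\le\ell$. Up to sign, a nonzero minor of order $j$ is either a product of $j$ of the $\delta$'s, or $b_i$ times a product of $j-1$ of the $\delta$'s with indices other than $i$. In the first case it is divisible by $\delta_1\cdots\delta_j$. In the second case it is divisible by $a_1\cdots a_i\delta_{i+1}\cdots\delta_j$ if $i\le j$, and by $b_j\delta_1\cdots\delta_{j-1}$ if $i>j$. So every such minor is divisible by $a_1\cdots a_j=b_j\delta_1\cdots\delta_{j-1}$, which is itself a minor. Hence the determinantal divisors of the two matrices coincide. \QED

\section{Exact conditions on the numbers of inputs and outputs in the problem of AMCA for CMP by LSOF}\label{sec-main}

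We begin with the systems covered by Theorem~\ref{th-ZK}.

\begin{theorem}\label{th-special}
Let $n,m,k\in\mathbb N$, $p\in\{1,\ldots,n\}$ and $q=n-p+1$. The following statements are equivalent.

$(a)$ For some $s$, there is an assignable system \eqref{sys} of the special form with index $p$.

$(b)$ $mp\ge n$ and $kq\ge n$.

$(c)$ For every $s\ge(2n+1)pq\binom{n-1}{p-1}$, there is an assignable system \eqref{sys} of the special form with index $p$, with $F=J\otimes I_s$ and integer matrices $G$ and $H$.
\end{theorem}

Taking $p=\lceil n/2\rceil$ and using $pq\le(n+1)^2/4$ and $\sigma_p\le2^{n-1}$, we obtain the following.

\begin{corollary}\label{cor-two}
For every $n$ and every $s\ge(n+1)^32^{n-2}$, there is an assignable system of the special form with $m=k=2$.
\end{corollary}

\begin{remark}\rm
Theorem~\ref{th-special} remains true if the state matrix in $(a)$ is allowed to be an unreduced lower block Hessenberg matrix. Indeed, a lower block triangular change of variables reduces such a system to the special form with the same index \cite[Lemma 3]{ZK25}.
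\end{remark}

Now we drop all assumptions on the form of $F$, $G$ and $H$. The effective numbers of scalar inputs and outputs are $\rank G$ and $\rank H$. Define
\begin{equation}\label{Pi}
\Pi_n:=\big\{(\xi,\eta)\in\mathbb R^2:\ j(j+1)\,\xi+(n-j)(n-j+1)\,\eta\ge n(n+1),\ \ j=\overline{0,n}\big\}.
\end{equation}
The inequalities with $j=0$ and $j=n$ are $\eta\ge1$ and $\xi\ge1$. For $1\le j\le n-1$, the $j$th boundary line passes through $v_j$ and $v_{j+1}$, where
\[
v_p:=\Big(\frac np,\ \frac n{n-p+1}\Big),\qquad p=\overline{1,n}.
\]
These $n$ points are the vertices of $\Pi_n$.

\begin{theorem}\label{th-region}
$(a)$ For every $s$, every assignable system \eqref{sys} satisfies
\[
\Big(\frac{\rank G}{s},\ \frac{\rank H}{s}\Big)\in\Pi_n.
\]

$(b)$ There is a constant $c_n$, depending only on $n$, with the following property. For every $(\xi,\eta)\in\Pi_n$ and every $s$, there is an assignable system \eqref{sys} (with some $m$ and $k$) with $F=J\otimes I_s$ and integer matrices $G$, $H$ such that
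\[
\rank G\le\xi s+c_n\sqrt s,\qquad \rank H\le\eta s+c_n\sqrt s.
\]
\end{theorem}

\begin{corollary}\label{cor-all}
Let $n,m,k\in\mathbb N$. An assignable system \eqref{sys} exists for some $s$ iff $mk\ge n$ or $\min\{m,k\}\ge2$.
\end{corollary}

\emph{Proof.}
If $m=1$, Theorem~\ref{th-region}$(a)$ with $j=n-1$ gives $k\ge n$. If $k=1$, it gives $m\ge n$ with $j=1$. Conversely, apply Theorem~\ref{th-special} with $p=n$ if $m=1$, with $p=1$ if $k=1$, and with $p=\lceil n/2\rceil$ otherwise. \QED

\section{Construction of complete pairs}\label{sec-constr}

The construction has two parts. First we assign the scalar matrices $f(\lambda)I_\sigma$ economically, for one particular size $\sigma$. Then we show that, up to equivalence, every $n$-monic matrix consists of such scalar blocks outside a number of columns that is bounded independently of $s$.

\begin{definition}\rm
A pair $(B_0,C_0)$ of polynomial matrices of sizes $\sigma\times\mu_0$ and $\kappa_0\times\sigma$ is \emph{basic} if for every $f\in\mathcal P_n$ there is $X_f\in M_{\mu_0,\kappa_0}$ such that
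\begin{equation}\label{basic}
B_0(\lambda)X_fC_0(\lambda)=f(\lambda)I_\sigma.
\end{equation}
\end{definition}

A direct sum of basic pairs is basic.

\begin{lemma}\label{lem-ext}
For every $p\in\{1,\ldots,n\}$, there is a basic pair with integer coefficients such that
\[
\sigma=\sigma_p,\qquad \mu_0=\frac{n\sigma}{p},\qquad\kappa_0=\frac{n\sigma}{q},\qquad \deg B_0\le n-p,\qquad\deg C_0\le p-1.
\]
\end{lemma}

\emph{Proof.}
Let $V=\mathcal P_n$ and $W=\mathcal P_{n-1}$ consist of polynomials in an auxiliary variable $\tau$. We use the monomial bases of $V$ and $W$ and the induced bases of their exterior powers. Let $\vol_V$ and $\vol_W$ be the coordinates on the lines $\Lambda^nV$ and $\Lambda^{n-1}W$. Define
\[
\iota_\lambda\colon W\to V,\qquad \iota_\lambda w:=(\tau-\lambda)w,
\]
and use the same symbol for the induced maps $\Lambda^jW\to\Lambda^jV$. The matrix of the $j$th induced map has integer coefficients and degree at most $j$ in $\lambda$.

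Put $C_0(\lambda):=\iota_\lambda\colon\Lambda^{p-1}W\to\Lambda^{p-1}V$. Let $X_f\colon\Lambda^{p-1}V\to\Lambda^pV$ be left exterior multiplication by $f(\tau)$. Define $B_0(\lambda)\colon\Lambda^pV\to\Lambda^{p-1}W$ by
\[
\vol_W\big(B_0(\lambda)\zeta\wedge\omega'\big)=\vol_V(\zeta\wedge\iota_\lambda\omega'),\qquad\zeta\in\Lambda^pV,\quad\omega'\in\Lambda^{n-p}W.
\]
The pairing of $\Lambda^{p-1}W$ with $\Lambda^{n-p}W$ is given by a signed permutation matrix. So $B_0$ is well defined, has integer coefficients, and has degree at most $n-p$. The dimensions are $\sigma=\sigma_p$, $\mu_0=\binom np=n\sigma/p$ and $\kappa_0=\binom n{p-1}=n\sigma/q$.

We have $f(\tau)-f(\lambda)\in\iota_\lambda W$. Moreover, the basis $1,(\tau-\lambda),(\tau-\lambda)\tau,\ldots,(\tau-\lambda)\tau^{n-2}$ of $V$ has a unitriangular coordinate matrix. Hence, for $\omega\in\Lambda^{p-1}W$ and $\omega'\in\Lambda^{n-p}W$,
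\[
\vol_W\big(B_0X_fC_0\,\omega\wedge\omega'\big)=\vol_V\big(f\wedge\iota_\lambda(\omega\wedge\omega')\big)=f(\lambda)\vol_W(\omega\wedge\omega').
\]
This is \eqref{basic}. \QED

\begin{lemma}\label{lem-normal}
Let $s=L\sigma+\rho$, where $0\le\rho<\sigma$ and $L\ge2n+1$. Every $n$-monic matrix $\Psi$ of size $s$ is equivalent to an $n$-monic matrix whose first $(L-2n)\sigma$ columns have the form
\begin{equation}\label{columns}
\begin{bmatrix}Y(\lambda)\otimes I_\sigma\\0\end{bmatrix},
\end{equation}
where $Y$ is a polynomial $L\times(L-2n)$ matrix and the zero block has $\rho$ rows.
\end{lemma}

\emph{Proof.}
\emph{Step 1: grouping the invariant factors.}
Let $d_1\mid\ldots\mid d_s$ be the invariant factors of $\Psi$. Their degrees add up to $ns$. Put
\[
d_{i,t}:=d_{\rho+(i-1)\sigma+t},\qquad \delta_i:=d_{i,\sigma},\qquad i=\overline{1,L},\quad t=\overline{1,\sigma}.
\]
Then $d_{i,t}\mid\delta_i\mid d_{i+1,t}$ for $i<L$. Put $e_j:=\sum_{i=1}^j(n-\deg\delta_i)$, $j=\overline{0,L-1}$. Let $\ell$ be the largest $j$ with $e_j\ge0$, and put $e:=e_\ell$.

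We claim that $\ell\ge L-2n$. Since $\sigma\sum_{i<L}\deg\delta_i\le ns<n(L+1)\sigma$, we have $e_{L-1}>-2n$. If $\ell=L-1$, the claim is clear. If $\ell<L-1$, then $e_{\ell+1}<0$, so
\begin{equation}\label{big}
\deg\delta_i>n+e\qquad\text{for all } i>\ell.
\end{equation}
It follows that $e_{L-1}\le-(L-1-\ell)$, which proves the claim. In particular, $\ell\ge1$.

\emph{Step 2: splitting off $\sigma$ equal parts.}
For each $t$, apply Lemma~\ref{lem-arrow} with $a_i=d_{i,t}$, $i=\overline{1,\ell+1}$. After a permutation of rows and columns, we find that $\Psi$ is equivalent to
\begin{equation}\label{triang}
\begin{bmatrix}\Delta\otimes I_\sigma&*\\0&D\end{bmatrix},\qquad\Delta:=\diag(\delta_1,\ldots,\delta_\ell).
\end{equation}
Here $D$ is diagonal of size $r:=s-\ell\sigma$. Its entries are $d_1,\ldots,d_\rho$, the $\sigma$ corner entries from Lemma~\ref{lem-arrow}, and the $d_{i,t}$ with $i\ge\ell+2$. Also,
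\[
\deg\det D=ns-\sigma(n\ell-e)=nr+\sigma e.
\]

The matrix $D$ has a minor as required in Lemma~\ref{lem-bal}. If $\ell=L-1$, take $d_1\cdots d_\rho$. Its degree is at most $n\rho$, because the degrees of $d_1,\ldots,d_s$ are nondecreasing and have mean $n$. If $\ell<L-1$, delete the entries $d_{\ell+2,1},\ldots,d_{\ell+2,\sigma}$, whose degrees exceed $n+e$ by \eqref{big}. Therefore, changing only $D$ and the block $*$ in \eqref{triang}, we may assume that $D$ consists of two groups of rows,
\begin{equation}\label{Drows}
D_1=\lambda^{n+e}[I_\sigma,\ 0]+\ldots,\qquad D_2=\lambda^n[0,\ I_{r-\sigma}]+\ldots,
\end{equation}
where the dots stand for terms of lower degree.

\emph{Step 3: reducing $\Delta$ to degree $n$.}
The matrix $\Delta':=\diag(\delta_1,\ldots,\delta_{\ell-1},\lambda^e\delta_\ell)$ has a determinant of degree $n\ell$. By the case of Lemma~\ref{lem-bal} in which all $\nu_i$ equal $n$, there is an $n$-monic matrix $P=U_0\Delta'V_0$ with unimodular $U_0$, $V_0$. Append the row $[0,\ldots,0,\delta_\ell]V_0$ to $P$. Subtracting polynomial multiples of the rows of $P$, reduce this row to a row $h$ of degree less than $n$. The resulting matrix has the invariant factors $\delta_1,\ldots,\delta_\ell$. Thus
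\begin{equation}\label{Y0}
\begin{bmatrix}P\\h\end{bmatrix}=U\begin{bmatrix}\Delta\\0\end{bmatrix}V
\end{equation}
with unimodular $U$ and $V$ of sizes $\ell+1$ and $\ell$.

Let $[w,\ w_0]$ be the last row of $U^{-1}$, with $w_0$ scalar, and let $U_{11}$ be the leading $\ell\times\ell$ block of $U$. Then $P=U_{11}\Delta V$ and $w_0=\det U_{11}/\det U$, so $\deg w_0=e$. Scaling the last column of $U$ does not affect \eqref{Y0}, so we may assume that $w_0$ has leading coefficient $1$. By \eqref{Y0},
\begin{equation}\label{wP}
wP+w_0h=0.
\end{equation}
Since $P$ is $n$-monic and $\deg h<n$, it follows that $\deg w<e$.

\emph{Step 4: the final transformation.}
Multiply \eqref{triang} by $\diag(U\otimes I_\sigma,I_{r-\sigma})$ on the left and by $\diag(V\otimes I_\sigma,I_r)$ on the right. The result is
\begin{equation}\label{final}
\begin{bmatrix}P\otimes I_\sigma&Z_1\\h\otimes I_\sigma&Z_2\\0&D_2\end{bmatrix},
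\qquad\text{where}\quad (w\otimes I_\sigma)Z_1+w_0Z_2=D_1.
\end{equation}
The matrix $P\otimes I_\sigma$ is $n$-monic. Hence, subtracting polynomial combinations of the first $\ell\sigma$ columns from the others, we can achieve $\deg Z_1<n$. By \eqref{wP}, these operations preserve the identity in \eqref{final}. That identity and \eqref{Drows} now give $w_0Z_2=\lambda^{n+e}[I_\sigma,\ 0]+\ldots$, so $Z_2=\lambda^n[I_\sigma,\ 0]+\ldots$. Therefore the matrix \eqref{final} is $n$-monic. Since $L-2n\le\ell\le L-1$, its first $(L-2n)\sigma$ columns have the form \eqref{columns}. \QED

Let $d\in\{p-1,p\}$, $d\le n-1$. Let $b(\lambda)$ be the row with the entries $\lambda^{\min\{jp,\,n-p\}}$, $j=0,\ldots,\lceil n/p\rceil-1$, and let $c(\lambda):={\rm col}(1,\lambda,\ldots,\lambda^d)$.

\begin{lemma}\label{lem-assembly}
Let $(B_0,C_0)$ be a basic pair with $\deg B_0\le n-p$ and $\deg C_0\le d$. Let $s=L\sigma+\rho$, where $0\le\rho<\sigma$ and $L\ge2n+1$. Then
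\begin{equation}\label{BC}
B:=\diag(I_L\otimes B_0,\ I_\rho\otimes b),\qquad C:=\diag(I_{L-2n}\otimes C_0,\ I_{2n\sigma+\rho}\otimes c)
\end{equation}
is a complete pair with $\deg B\le n-p$, $\deg C\le d$, and
\begin{equation}\label{count}
\mu=L\mu_0+\rho\lceil n/p\rceil,\qquad\kappa=(L-2n)\kappa_0+(2n\sigma+\rho)(d+1).
\end{equation}
\end{lemma}

\emph{Proof.}
Let $R$ be a polynomial $s\times s$ matrix of degree less than $n$ whose first $(L-2n)\sigma$ columns have the form \eqref{columns}. By Lemma~\ref{lem-normal}, it suffices to solve $BXC=R$ for every such $R$. Each diagonal block of $C$ links its own group of columns of $X$ with its own group of columns of $BXC$, so the groups can be treated separately.

For a block $C_0$, the required group of columns is ${\rm col}(f_1I_\sigma,\ldots,f_LI_\sigma,0)$ with $f_i\in\mathcal P_n$. It is produced by ${\rm col}(X_{f_1},\ldots,X_{f_L},0)$.

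For a block $c$, we can produce every column $B(\lambda)g(\lambda)$ with $g\in\mathcal P_{d+1}^{\,\mu}$. Every element of $\mathcal P_n^{\,s}$ has this form. Indeed, $fa=B_0\cdot(X_fC_0a)$ for $f\in\mathcal P_n$ and $a\in\K^\sigma$. For the last $\rho$ rows, each of $1,\lambda,\ldots,\lambda^{n-1}$ is an entry of $b$ times a monomial of degree at most $p-1$. \QED

\section{Proof of Theorem \ref{th-special}}\label{sec-proof1}

For a system of the special form, take $B$ and $C$ from \eqref{ABC}. Let $\mathcal B$ be the $\K$-linear span of the columns of $B$, and $\mathcal C$ the $\K$-linear span of the rows of $C$.

\begin{lemma}\label{lem-nec}
If a system of the special form with index $p$ is assignable, then $(B,C)$ is a basic pair, and
\begin{equation}\label{dims}
p\dim\mathcal B\ge ns,\qquad q\dim\mathcal C\ge ns.
\end{equation}
\end{lemma}

\emph{Proof.}
Let $f\in\mathcal P_n$ and $\Psi=(\lambda^n-f)I_s$. In Lemma~\ref{lem-elim} we have $N=0$. So, for some $Q$, all $s$ invariant factors of the $n$-monic matrix $A-BQC$ are equal to $\lambda^n-f$. This polynomial then divides every entry, whence $A-BQC=(\lambda^n-f)I_s$. Subtracting this equality from the one for $f=0$, we get $BX_fC=fI_s$ for some $X_f$.

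Reading the last identity by columns, we see that $\mathcal P_n^{\,s}\subset\mathcal B+\lambda\mathcal B+\ldots+\lambda^{p-1}\mathcal B$. This gives the first inequality. Reading it by rows gives the second. \QED

Since $\dim\mathcal B\le ms$ and $\dim\mathcal C\le ks$, Lemma~\ref{lem-nec} proves $(a)\Rightarrow(b)$. The implication $(c)\Rightarrow(a)$ is trivial.

We prove $(b)\Rightarrow(c)$. Let $s\ge(2n+1)\sigma_p$, and apply Lemma~\ref{lem-assembly} with $d=p-1$ to the pair from Lemma~\ref{lem-ext}. By \eqref{count}, we obtain a complete pair with integer coefficients such that
\begin{equation}\label{vertex}
\mu\le\Big\lceil\frac np\Big\rceil s,\qquad \mu\le\frac{ns}p+\sigma_p,\qquad\kappa\le\frac{ns}q+(2n+1)p\sigma_p.
\end{equation}
Now let $(b)$ hold and $s\ge(2n+1)pq\sigma_p$. There are three cases.

1. Let $kq>n$. Then $\mu\le ms$ and $\kappa\le(n+1)s/q\le ks$, and Lemma~\ref{lem-real} gives the required system.

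2. Let $mp>n$. Construct the pair $(B,C)$ of case 1 for the numbers $(q,k,m)$ in place of $(p,m,k)$. Then $C^T$ has at most $ms$ columns and degree at most $n-p$, while $B^T$ has at most $ks$ rows and degree at most $p-1$. Apply Lemma~\ref{lem-real} to $(C^T,B^T)$.

3. Let $mp=kq=n$. Both $p$ and $q$ divide $n$, and $p+q=n+1$. Hence the larger of them equals $n$, and $\sigma_p=1$. For $B=I_s\otimes B_0$ and $C=I_s\otimes C_0$, we have $\mu=ms$ and $\kappa=ks$, and $BXC$ ranges over all matrices of degree less than $n$. Apply Lemma~\ref{lem-real} to this pair.

Theorem~\ref{th-special} is proved.

\medskip
In case 1, the proof yields the following procedure.

\textbf{Algorithm 1.}

1. Construct $B_0$ and $C_0$ by Lemma~\ref{lem-ext}, and $B$ and $C$ by \eqref{BC} with $d=p-1$.

2. Put $F=J\otimes I_s$, and read $G$ and $H$ from the coefficients of $B$ and $C$ as in Lemma~\ref{lem-real}.

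3. Given $\Gamma_1,\ldots,\Gamma_n$, reduce \eqref{Psi} to the form $\widetilde\Psi$ of Lemma~\ref{lem-normal}.

4. Solve the linear equation $BQC=\lambda^nI-\widetilde\Psi$, and pad $Q$ with zeros to the size $ms\times ks$. Then $F+GQH$ is similar to \eqref{Phi}.

\section{Proof of Theorem \ref{th-region}}\label{sec-proof2}

For a general system, no affine dependence of a CMP on $Q$ is available. We obtain linear relations by differentiating a family of gain matrices.

\begin{lemma}\label{lem-tangent}
If system \eqref{sys} is assignable, then there are complex matrices $L_i$, $R_i$, $X_i$, $i=\overline{1,n}$, of sizes $s\times ns$, $ns\times s$ and $ms\times ks$, such that
\begin{equation}\label{tangent}
L_iGX_jHR_i=\begin{cases}I_s,&i=j,\\0,&i\ne j.\end{cases}
\end{equation}
\end{lemma}

\emph{Proof.}
Let $\mathcal Z$ be the set of pairs $(Q,z)$, where $Q$ is a complex gain matrix, $z\in\mathbb C^n$ has distinct coordinates, and
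\[
\rank(F+GQH-z_iI)\le ns-s,\qquad i=\overline{1,n}.
\]
This is a locally closed algebraic set. On $\mathcal Z$, the matrix $F+GQH$ is diagonalizable, and each $z_i$ is an eigenvalue of multiplicity $s$.

Assigning $\Psi=(\lambda-z_1)\cdots(\lambda-z_n)I_s$, we see that the projection of $\mathcal Z$ to $\mathbb C^n$ contains every $z\in\K^n$ with distinct coordinates. These points are Zariski dense for either field. So some irreducible component of $\mathcal Z$ dominates $\mathbb C^n$. By generic smoothness, this component has a nonsingular point at which the projection is a submersion. Hence, near some point $z^0$, there is a holomorphic function $Q(z)$ with $(Q(z),z)\in\mathcal Z$.

Put $Z(z):=F+GQ(z)H$ and $X_j:=(\partial Q/\partial z_j)(z^0)$. Choose $L_i$ and $R_i$ so that
\[
L_iZ(z^0)=z_i^0L_i,\qquad Z(z^0)R_i=z_i^0R_i,\qquad L_iR_i=I_s.
\]
Differentiate the identity $\prod_{l=1}^n(Z(z)-z_lI)=0$ with respect to $z_j$ at $z^0$, and multiply by $L_i$ on the left and by $R_i$ on the right. Only the term in which the $i$th factor is differentiated survives:
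\[
\prod_{l\ne i}(z_i^0-z_l^0)\cdot\Big(L_iGX_jHR_i-\frac{\partial z_i}{\partial z_j}I_s\Big)=0.
\]
This is \eqref{tangent}. \QED

\begin{lemma}\label{lem-subspaces}
Let $E$ and $E'$ be vector spaces of dimensions $\kappa$ and $\mu$, and let $U_i\subset E$, $V_i\subset E'$, $i=\overline{1,n}$, be subspaces of dimension $s$. Suppose that, for each $r=\overline{1,n}$, there is a bilinear form $\varphi_r$ on $E'\times E$ that is nondegenerate on $V_r\times U_r$ and vanishes on $V_i\times U_i$ for all $i<r$. Then
\begin{equation}\label{ineq}
j(j+1)\,\mu+(n-j)(n-j+1)\,\kappa\ge n(n+1)\,s,\qquad j=\overline{0,n}.
\end{equation}
\end{lemma}

\emph{Proof.}
For $1\le t\le r\le n$, define
\[
\alpha_r(t):=\max_{S\subset E}\Big(\sum_{i=1}^r\dim(S\cap U_i)-t\dim S\Big),\qquad
\beta_r(t):=\max_{T\subset E'}\Big(\sum_{i=1}^r\dim(T\cap V_i)-t\dim T\Big),
\]
where $S$ and $T$ range over all subspaces. These numbers are nonnegative, and $\alpha_r(r)=\beta_r(r)=0$. We show that
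\begin{equation}\label{step}
\alpha_r(t)+\beta_r(r-t)\le\alpha_{r-1}(t)+\beta_{r-1}(r-t)+s,\qquad t=\overline{1,r-1}.
\end{equation}

Let $S$ and $T$ attain the maxima $\alpha_r(t)$ and $\beta_r(r-t)$. Let $\gamma$ be the rank of $\varphi_r$ on $T\times S$, and let $S_0\subset S$ and $T_0\subset T$ be the two kernels of this restricted form. Then $\varphi_r$ induces a perfect pairing of the $\gamma$-dimensional spaces $T/T_0$ and $S/S_0$. For $i<r$, the images of $T\cap V_i$ and $S\cap U_i$ in these spaces are orthogonal, so their dimensions add up to at most $\gamma$. In other words,
\[
\dim(S_0\cap U_i)+\dim(T_0\cap V_i)\ge\dim(S\cap U_i)+\dim(T\cap V_i)-\gamma.
\]
Use $S_0$ and $T_0$ as test subspaces for $\alpha_{r-1}(t)$ and $\beta_{r-1}(r-t)$. In comparison with $S$ and $T$, the intersection terms with $i<r$ lose at most $(r-1)\gamma$. The subtracted dimension terms decrease by $t\gamma+(r-t)\gamma=r\gamma$. Therefore
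\[
\alpha_{r-1}(t)+\beta_{r-1}(r-t)\ge\alpha_r(t)+\beta_r(r-t)-\dim(S\cap U_r)-\dim(T\cap V_r)+\gamma.
\]
Since $\varphi_r$ is nondegenerate on $V_r\times U_r$, its rank on $(T\cap V_r)\times(S\cap U_r)$ is at least $\dim(S\cap U_r)+\dim(T\cap V_r)-s$. This rank does not exceed $\gamma$, and \eqref{step} follows.

Put $\Sigma_r:=\sum_{t=1}^r(\alpha_r(t)+\beta_r(t))$. Then $\Sigma_1=0$, and summation of \eqref{step} over $t$ gives $\Sigma_r\le\Sigma_{r-1}+(r-1)s$. Hence $\Sigma_n\le n(n-1)s/2$. On the other hand, the choices $S=E$ and $T=E'$ give $\alpha_n(t)\ge ns-t\kappa$ and $\beta_n(t)\ge ns-t\mu$. Dropping some nonnegative terms of $\Sigma_n$, we obtain
\[
\sum_{t=1}^{n-j}(ns-t\kappa)+\sum_{t=1}^{j}(ns-t\mu)\le\frac{n(n-1)}2\,s.
\]
This is \eqref{ineq}. \QED

\emph{Proof of assertion $(a)$.}
Let $E$ be the complex column space of $H$, and $E'$ the complex row space of $G$. In the notation of Lemma~\ref{lem-tangent}, let $U_i$ be the column space of $HR_i$, let $V_i$ be the row space of $L_iG$, and put $\varphi_r(v,u):=vX_ru$. By \eqref{tangent}, the hypotheses of Lemma~\ref{lem-subspaces} hold with $\mu=\rank G$ and $\kappa=\rank H$.

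\emph{Proof of assertion $(b)$.}
The system with $G=H=I_{ns}$ is assignable. This settles the case $n=1$. After an increase of $c_n$, it also settles any bounded range of $s$. So let $n\ge2$, and let $s$ be large in terms of $n$.

The point $(\xi,\eta)$ is coordinatewise at least $\theta v_p+(1-\theta)v_{p+1}$ for some $p\le n-1$ and $\theta\in[0,1]$. Indeed, if $\xi\ge n$, take $v_1$. Otherwise, choose $p$ with $n/(p+1)\le\xi\le n/p$ and use the inequality $j=p$ in \eqref{Pi}.

Put $a:=\lceil\sqrt s\,\rceil$ and $\nu:=\lfloor\theta a\rfloor$. Form the direct sum of $\nu\sigma_{p+1}$ copies of the pair from Lemma~\ref{lem-ext} with index $p$ and $(a-\nu)\sigma_p$ copies of the pair with index $p+1$. This is a basic pair with $\deg B_0\le n-p$, $\deg C_0\le p$, and
\[
\sigma=a\sigma_p\sigma_{p+1},\qquad\Big(\frac{\mu_0}\sigma,\frac{\kappa_0}\sigma\Big)=\frac\nu a\,v_p+\Big(1-\frac\nu a\Big)v_{p+1}.
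\]
Thus $\mu_0/\sigma\le\xi+n/a$, $\kappa_0/\sigma\le\eta+n/a$, and $\sigma\le4^n\sqrt s$. For large $s$ we have $s\ge(2n+1)\sigma$, so Lemma~\ref{lem-assembly} applies with $d=p$. It gives a complete pair with
\[
\mu\le\xi s+n\sqrt s+n\sigma,\qquad\kappa\le\eta s+n\sqrt s+(2n+1)n\sigma.
\]
Lemma~\ref{lem-real} yields the required system. Theorem~\ref{th-region} is proved.

\begin{remark}\rm
At the vertices of $\Pi_n$, estimate \eqref{vertex} replaces $c_n\sqrt s$ by a constant independent of $s$, and the systems have the special form.
\end{remark}

\section{The least possible rank of the matrix $\Theta$}\label{sec-theta}

We now estimate how far the number $ns^2$ in Theorem~\ref{th-ZK} is from being necessary.

\begin{theorem}\label{th-theta}
Every assignable system of the special form with index $p$ satisfies
\begin{equation}\label{theta-low}
\rank\Theta\ge\Big(\frac np+\frac nq-1\Big)s^2.
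\end{equation}
For fixed $n$ and $p$ and all $s\ge(2n+1)\sigma_p$, there are such systems (with some $m$ and $k$) for which
\begin{equation}\label{theta-up}
\rank\Theta\le\frac{n^2}{pq}\,s^2+O(s).
\end{equation}
\end{theorem}

\emph{Proof.}
Let $\mathcal A$ be the lower block triangular Toeplitz matrix with the first block column ${\rm col}(A_0,\ldots,A_{n-1})$. By \eqref{ABC}, the coefficient of $\lambda^{n-i}$ in $BQC$ is the sum of the blocks on the $(i-1)$th block subdiagonal of $\mathcal AGQH$. By \cite[Lemmas 6 and 8]{ZK25}, this sum equals $T_i+A_1T_{i-1}+\ldots+A_{i-1}T_1$, with $T_i$ from \eqref{Theta}. This triangular transformation is invertible, so
\[
\rank\Theta=\dim\mathcal L,\qquad\mathcal L:=\{BQC:\ Q\in M_{ms,ks}\}.
\]
The space $\mathcal L$ is spanned by the products of columns from $\mathcal B$ and rows from $\mathcal C$. Hence $\dim\mathcal L\le\dim\mathcal B\cdot\dim\mathcal C$, and \eqref{theta-up} follows from \eqref{vertex}.

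For \eqref{theta-low}, we use the usual argument with initial terms. The \emph{initial position} of a nonzero polynomial vector or matrix consists of the lowest power of $\lambda$ that occurs in it and the lexicographically first nonzero position of the coefficient of that power. The dimension of a space equals the number of initial positions of its nonzero elements.

Let $S_i$ be the set of all $a$ such that $(\lambda^a,i)$ is an initial position in $\mathcal B$, and define $S'_j$ in the same way for $\mathcal C$. By Lemma~\ref{lem-nec} with $f=1$, the matrices $B(0)$ and $C(0)$ have rank $s$. So all these sets contain $0$. If two factors have the initial positions $(\lambda^a,i)$ and $(\lambda^{a'},j)$, then their product has the initial position $(\lambda^{a+a'},(i,j))$. Therefore
\[
\dim\mathcal L\ge\sum_{i,j=1}^s|S_i+S'_j|\ge\sum_{i,j=1}^s\big(|S_i|+|S'_j|-1\big)=s\dim\mathcal B+s\dim\mathcal C-s^2.
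\]
It remains to apply \eqref{dims}. \QED

\begin{remark}\rm
The coefficients of $s^2$ in \eqref{theta-up} and \eqref{theta-low} differ by $1-n/(pq)<1$. For $p=1$ and $p=n$, both equal $n$, so the condition of Theorem~\ref{th-ZK} is necessary. For $1<p<n$ we have $pq>n$, so this condition is not necessary for large $s$. For $p=\lceil n/2\rceil$, the two coefficients tend to $4$ and $3$ as $n\to\infty$.
\end{remark}

\section{Examples}\label{sec-examples}

\begin{example}\rm
Let $n=3$. The region $\Pi_3$ is given by $\xi\ge1$, $\eta\ge1$, $\xi+3\eta\ge6$, $3\xi+\eta\ge6$. Its vertices are $(3,1)$, $(3/2,3/2)$ and $(1,3)$. The middle vertex corresponds to $p=2$ and $\sigma=2$. In suitable bases, Lemma~\ref{lem-ext} gives, for $f=f_0+f_1\lambda+f_2\lambda^2$,
\[
B_0X_fC_0=
\begin{bmatrix}0&-\lambda&1\\\lambda&-1&0\end{bmatrix}
\begin{bmatrix}0&-f_2&f_1\\f_2&0&-f_0\\-f_1&f_0&0\end{bmatrix}
\begin{bmatrix}-\lambda&0\\1&-\lambda\\0&1\end{bmatrix}
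=\begin{bmatrix}f&0\\0&f\end{bmatrix}.
\]
Take $L=7$ and $s=14$. Then \eqref{BC} reads
\[
B=I_7\otimes B_0,\qquad C=\diag\big(C_0,\ I_{12}\otimes{\rm col}(1,\lambda)\big).
\]
The corresponding system has $42$ states and uses $21$ inputs and $27$ outputs. It is assignable, although $\rank\Theta\le21\cdot27=567<588=ns^2$.
\end{example}

\begin{example}\rm
Let $n=5$ and $p=q=3$. Then $\sigma=6$ and $\mu_0=\kappa_0=10$. Take $L=40$ and $s=240$. By \eqref{count} with $d=2$, we have $\mu=400\le2s$ and $\kappa=30\cdot10+60\cdot3=480=2s$. We obtain an assignable system of the special form with $m=k=2$. Here $mk<n$, so no system of these dimensions satisfies the condition of Theorem~\ref{th-ZK}. By Corollary~\ref{cor-all}, $n=5$ is the least order at which an assignable system with $mk<n$ exists.
\end{example}

\section{Conclusion}

The following results on the problem of AMCA for CMP by LSOF have been proved.

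(1) Assignable systems of the special form with index $p$ exist for some, and then for all large, block sizes exactly when $mp\ge n$ and $k(n-p+1)\ge n$. In particular, for large blocks, $m=k=2$ is possible at every order $n$.

(2) For assignable systems of arbitrary form, the pair $(\rank G,\rank H)$ lies in $s\Pi_n$. For fixed $n$, this lower bound is attained up to $O(\sqrt s)$ along the whole boundary, and up to $O(1)$ at the vertices.

(3) For the special form with fixed $n$ and $p$, the least value of $\rank\Theta/s^2$ among assignable systems is determined, for large $s$, with an additive error less than $1$.

The least block size in Corollary~\ref{cor-two} is not determined here. Our threshold is exponential in $n$, whereas comparing the $4s^2$ gains with the $ns$ coefficients of the characteristic polynomial gives only $s\ge n/4$. In the analogous problem for induced matchings, exponential size is necessary \cite[Theorem 1.3]{FHS}. We do not know whether the same is true for assignable systems.

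\begin{thebibliography}{99}

\bibitem{DDV}
F. De Ter\'an, F. M. Dopico, P. Van Dooren, Matrix polynomials with completely prescribed eigenstructure, \emph{SIAM J. Matrix Anal. Appl.}, \textbf{36} (2015), 302--328.

\bibitem{FHS}
J. Fox, H. Huang, B. Sudakov, On graphs decomposable into induced matchings of linear sizes, \emph{Bull. Lond. Math. Soc.}, \textbf{49} (2017), 45--57; arXiv:1512.07852.

\bibitem{HS}
C. J. Hillar, F. Sottile, Complex static skew-symmetric output feedback control, \emph{SIAM J. Control Optim.}, \textbf{51} (2013), 3011--3026; arXiv:1111.3501.

\bibitem{Kai}
T. Kailath, \emph{Linear Systems}, Prentice-Hall, Englewood Cliffs, 1980.

\bibitem{Sa}
E. Marques de S\'a, Imbedding conditions for $\lambda$-matrices, \emph{Linear Algebra Appl.}, \textbf{24} (1979), 33--50.

\bibitem{Ros}
H. H. Rosenbrock, \emph{State-Space and Multivariable Theory}, Nelson, London, 1970.

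\bibitem{Th}
R. C. Thompson, Interlacing inequalities for invariant factors, \emph{Linear Algebra Appl.}, \textbf{24} (1979), 1--31.

\bibitem{Zab}
I. Zaballa, Matrices with prescribed rows and invariant factors, \emph{Linear Algebra Appl.}, \textbf{87} (1987), 113--146.

\bibitem{Z24}
V. A. Zaitsev, On arbitrary matrix coefficient assignment for the characteristic matrix polynomial of block matrix linear control systems, \emph{Vestn. Udmurt. Univ. Mat. Mekh. Komp'yut. Nauki}, \textbf{34} (2024), 339--358.

\bibitem{Z26}
V. Zaitsev, Arbitrary matrix coefficient assignment by state feedback for block matrix linear control systems with multiple block inputs, arXiv:2612.32136, 2026.

\bibitem{ZK21}
V. Zaitsev, I. Kim, Matrix eigenvalue spectrum assignment for linear control systems by static output feedback, \emph{Linear Algebra Appl.}, \textbf{613} (2021), 115--150.

\bibitem{ZK25}
V. Zaitsev, I. Kim, Arbitrary matrix coefficient assignment for block matrix linear control systems by static output feedback, arXiv:2509.03040, 2025.

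\end{thebibliography}

\end{document}
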